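# A Short Proof of EDEN's Error Bound for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

EDEN is an unbiased compression scheme that rotates a vector at random, applies a scalar quantizer $\mathcal Q$, and rescales the result. Its main guarantee bounds the normalized error in dimension $d$ by $1/\mathbb E[\mathcal Q(z)^2]-1+O(\sqrt{\log d/d})$, where $z$ is standard normal. The original proof uses two exponential tail bounds and seven auxiliary lemmas.

We prove this guarantee with a fourth-moment computation and two lemmas of a few lines each. The proof removes the logarithm, gives a matching lower bound, and yields a constant that does not depend on the quantizer. An optional further step reduces the remainder to $O(1/d)$.

## 1 Introduction

Distributed Mean Estimation (DME) asks a receiver to approximate the average of $n$ vectors in $\mathbb R^d$ from one short message per vector. When the individual estimates are unbiased and independent, their errors are uncorrelated. The accuracy of the average is then determined by the error for a single vector.

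DRIVE (Vargaftik et al., 2021) produces such estimates from the signs of a randomly rotated vector and one scale factor. EDEN (Vargaftik et al., 2022) replaces the sign by a general quantizer and so supports any bit budget. Its main result, Theorem 2.3 of that paper, bounds the normalized error for a single vector by

$$
\frac{1}{\mathbb E[\mathcal Q(z)^2]}-1+O\left(\sqrt{\frac{\log d}{d}}\right),\qquad z\sim\mathcal N(0,1). \tag{1}
$$

A proof of (1) faces three difficulties: the rotated coordinates are dependent, the quantizer is discontinuous, and the scale has a random denominator. The original proof writes the rotated vector as a normalized Gaussian vector and confines the Gaussian norm to a narrow window. It then estimates, interval by interval, the probability mass that normalization moves across the quantizer's thresholds. Finally, it balances these estimates against two exponential tail bounds.

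Several recent works revisit EDEN's error. Ann et al. (2026) compute high-dimensional distortion values for Lloyd–Max quantizers and prove high-probability guarantees. Erez (2026) explains the limit in (1) through concentration and classical linear estimation, without giving a rate. Ben-Basat et al. (2026) obtain an $O(d^{-1/2})$ remainder for one-bit quantization after two randomized Hadamard transforms, using a deterministic scale that avoids the random denominator. We know of no earlier proof of (1) in full generality other than the original.

In this work, we prove (1) without confining the Gaussian norm and without examining the thresholds. The error is a function of two averages, and both are nondecreasing along rays from the origin. The norm of a Gaussian vector is independent of its direction, and it falls on each side of $\sqrt d$ with probability bounded away from zero. Hence, with constant probability, any deviation of one of these averages on the sphere is at least as large for the Gaussian vector, whose coordinates are independent. We also lower the worst-case error bound from $d^2$ to $d$, after which a fourth moment is enough.

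Our tools are classical. Comparing spherical and Gaussian measure along rays is standard in convex geometry (see Klartag & Vershynin, 2007, Lemma 2.1). It parallels the Poisson approximation for monotone balls-and-bins events (Mitzenmacher & Upfal, 2017, Chapter 5). The worst-case bound is an instance of Chebyshev's sum inequality. From the original proof we keep the ratio formula for the error, the Gaussian representation, and the use of a worst-case bound on a rare event. Our contribution is to show that these tools replace the rest of that proof.

The complete proof of (1) consists of the elementary facts in §2.1, identity (2) in §2.2, and Appendix B.

## 2 EDEN and Its Guarantees

We first define the scheme, then express its error as a ratio, and then state the bounds.

### 2.1 Preliminaries

Throughout, $z\sim\mathcal N(0,1)$ and $\|\cdot\|$ is the Euclidean norm. From here on, $O(\cdot)$ hides only absolute constants.

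**Quantization.** Let $\mathcal I$ be a finite or countable family of nondegenerate closed intervals that cover $\mathbb R$ and have disjoint interiors. As in EDEN, endpoints may be infinite, and we assume:

1. If $I\in\mathcal I$, then $-I\in\mathcal I$.
2. If $[-a,a]\in\mathcal I$, then $a<1$.

Let $\mathcal I(t)$ be the interval containing $t$, with ties broken toward zero. Set $\mathcal Q(t)=\mathbb E[z\mid z\in\mathcal I(t)]$ for $t\ne0$ and $\mathcal Q(0)=0$. We apply $\mathcal Q$ to vectors coordinatewise and write $\mu=\mathbb E[\mathcal Q(z)^2]$.

An interval with $0$ in its interior overlaps its mirror image, so it equals its mirror image and lies inside $(-1,1)$. Every other interval lies on one side of $0$. We use three facts.

**(Q1)** $\mathcal Q$ is odd and nondecreasing, and $\mathcal Q(1)>0$. In particular, $t\mathcal Q(t)$ and $\mathcal Q(t)^2$ are nonnegative, nondecreasing functions of $|t|$.

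**(Q2)** $\mathcal Q(z)$ is a conditional expectation of $z$. Hence $\mathbb E[z\mathcal Q(z)]=\mu$, and Jensen's inequality gives $\mu\le1$ and $\mathbb E[\mathcal Q(z)^8]\le\mathbb E[z^8]=105$.

**(Q3)** Since $z$ has constant sign on each interval that is not inside $(-1,1)$,
$$\mu\ge\big(\mathbb E|\mathcal Q(z)|\big)^2\ge\big(\mathbb E[\,|z|\,\mathbf 1_{|z|\ge1}]\big)^2=\frac{2}{\pi e}>\frac15 .$$

The only purpose of (Q3) is to make the constants independent of $\mathcal I$.

**Rotation and reconstruction.** Fix $x\in\mathbb R^d\setminus\{0\}$. The sender and receiver share a uniformly random orthogonal matrix $R$. The vector $U=\sqrt d\,Rx/\|x\|$ is uniform on the sphere of radius $\sqrt d$. EDEN's estimate is

$$
\widehat x=S\cdot R^{T}\mathcal Q(U),\qquad S=\frac{\|x\|^2}{\langle Rx,\mathcal Q(U)\rangle}.
$$

Some coordinate has $|U_i|\ge1$, so the denominator is positive by (Q1). The error is measured by

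$$
\mathit{vNMSE}=\frac{\mathbb E\|\widehat x-x\|^2}{\|x\|^2}.
$$

### 2.2 The Scale

For $y\in\mathbb R^d$, define

$$
A(y)=\frac1d\sum_{i=1}^d y_i\mathcal Q(y_i),\qquad B(y)=\frac1d\sum_{i=1}^d\mathcal Q(y_i)^2 .
$$

The choice of $S$ gives $\langle\widehat x,x\rangle=\|x\|^2$, so $\|\widehat x-x\|^2=\|\widehat x\|^2-\|x\|^2$. Therefore,

$$
\mathit{vNMSE}=\mathbb E[f]-1,\qquad\text{where}\quad f=\frac{\|\widehat x\|^2}{\|x\|^2}=\frac{d\,\|\mathcal Q(U)\|^2}{\langle U,\mathcal Q(U)\rangle^2}=\frac{B(U)}{A(U)^2}. \tag{2}
$$

The same scale also removes the bias. Our error bounds do not use this fact, but we include its proof in Appendix A for completeness.

**Theorem 2.1** (Vargaftik et al., 2022). *For every $x\neq0$, we have $\mathbb E[\widehat x]=x$.*

### 2.3 The vNMSE

The following theorem contains (1). It is proved in Appendix B.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every family $\mathcal I$ as in §2.1, every $d\ge1$, and every $x\in\mathbb R^d\setminus\{0\}$,*

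$$
\left|\mathit{vNMSE}-\left(\frac1\mu-1\right)\right|\le\frac{C}{\sqrt d}.
$$

Informally, $A(U)$ and $B(U)$ concentrate around $\mu$ as well as averages of independent variables do. They typically deviate by $O(d^{-1/2})$, and they deviate by more than $\mu/2$ with probability $O(d^{-2})$. Since $f\le d$ always, that event contributes only $O(1/d)$ to the expectation.

The first-order fluctuations of $f$ nearly cancel in expectation. Appendix C uses this to sharpen the bound.

**Theorem 2.3.** *Theorem 2.2 holds with $C'/d$ in place of $C/\sqrt d$, for an absolute constant $C'$.*

**Example 1.** For $\mathcal I=\{(-\infty,0],[0,\infty)\}$, EDEN coincides with DRIVE and $\mu=2/\pi$. Thus $\mathit{vNMSE}=\pi/2-1+O(1/d)$.

**Example 2.** With entropy coding, EDEN uses the infinite family of intervals $[\Delta(k-\frac12),\Delta(k+\frac12)]$, $k\in\mathbb Z$, where $0<\Delta<2$. Both bounds apply, even if $\Delta$ depends on $d$.

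## 3 Handling Heterogeneous Bit Budgets

To meet a non-integer bit budget, EDEN chooses between two quantizers at random for each coordinate. Vargaftik et al. (2022, §4.1) state their guarantees for this setting too. Our proof extends to it with a change of constants, as Appendix D verifies.

**Corollary 3.1.** *Let $\mathcal Q_1,\dots,\mathcal Q_d$ be drawn i.i.d., independently of $R$, from a finite set of quantizers as in §2.1. Quantize coordinate $i$ with $\mathcal Q_i$. Then Theorems 2.1–2.3 hold with $\mu=\mathbb E[\mathcal Q_1(z)^2]$, where the expectation is over both $\mathcal Q_1$ and an independent $z$.*

## 4 Conclusions

EDEN's error bound follows from the monotonicity of its quantizer and the independence of a Gaussian vector's norm and direction. This argument needs no exponential tail bound, no tuned parameters, and no assumption on the lengths of the intervals. Like the original theorem, it concerns uniform rotations, and it does not cover the Hadamard transforms used in implementations.

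## A Unbiasedness

**Theorem 2.1 (restated).** *For every $x\neq0$, we have $\mathbb E[\widehat x]=x$.*

*Proof.* We give the pairing argument of Vargaftik et al. (2021; 2022) in coordinate-free form. The matrix $T=2xx^T/\|x\|^2-\mathrm{Id}$ is symmetric and orthogonal, and it fixes $x$. Replacing $R$ by $RT$ preserves the distribution of $R$, leaves $U$ and $S$ unchanged, and turns $\widehat x$ into $T\widehat x$.

By Lemma B.1 below, $\widehat x$ is bounded, so its mean exists and equals that of $T\widehat x$. Finally, $\widehat x+T\widehat x=2x\langle x,\widehat x\rangle/\|x\|^2=2x$. ∎

## B The vNMSE Bound

In §B.1 we derive the theorem from two lemmas, which we prove in §B.2.

Let $Z\sim\mathcal N(0,\mathrm{Id}_d)$ and $\rho=\|Z\|/\sqrt d$. By rotation invariance, $Z/\rho$ is uniform on the sphere of radius $\sqrt d$ and independent of $\rho$. Since $\mathbb E[f]$ depends only on the distribution of $U$, we may assume that

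$$Z=\rho\,U,\qquad\text{with }\rho\text{ independent of }U.$$

### B.1 Proof of the theorem

**Theorem 2.2 (restated).** $\left|\mathit{vNMSE}-(1/\mu-1)\right|=O(d^{-1/2})$.

*Proof.* Define the relative deviations

$$
\alpha=\frac{A(U)}{\mu}-1,\qquad\beta=\frac{B(U)}{\mu}-1,\qquad\varepsilon=\max\{|\alpha|,|\beta|\}.
$$

If $\varepsilon\le\frac12$, then (2) gives

$$
|\mu f-1|=\frac{|\beta-2\alpha-\alpha^2|}{(1+\alpha)^2}\le4(3\varepsilon+\varepsilon^2)\le14\varepsilon .
$$

If $\varepsilon>\frac12$, we use $0\le\mu f\le d$, which follows from Lemma B.1, to get $|\mu f-1|\le d\le16d\varepsilon^4$. In both cases,

$$
|\mu f-1|\le14\varepsilon+16d\,\varepsilon^4. \tag{3}
$$

It remains to bound $\mathbb E[\varepsilon^4]$. Let $F$ be either $A$ or $B$. Then $F(Z)$ is an average of $d$ independent copies of a nonnegative variable $X$, equal to $z\mathcal Q(z)$ or $\mathcal Q(z)^2$. By (Q2) and Cauchy–Schwarz, $\mathbb E[X]=\mu\le1$ and $\mathbb E[X^4]\le105$. So $Y=X-\mu$ has mean zero and $\mathbb E[Y^4]\le106$. Expanding the fourth power gives

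$$
\mathbb E\big[(F(Z)-\mu)^4\big]=\frac{d\,\mathbb E[Y^4]+3d(d-1)\big(\mathbb E[Y^2]\big)^2}{d^4}\le\frac{318}{d^2}.
$$

By (Q1), $F$ is nondecreasing along rays. Lemma B.2 therefore gives $\mathbb E[(F(U)-\mu)^4]=O(d^{-2})$. Since $\mu>\frac15$, we obtain

$$
\mathbb E[\varepsilon^4]\le\mathbb E[\alpha^4]+\mathbb E[\beta^4]=O(d^{-2}). \tag{4}
$$

In particular, $\mathbb E[\varepsilon]=O(d^{-1/2})$. Taking expectations in (3) and dividing by $\mu$ gives $|\mathbb E[f]-1/\mu|=O(d^{-1/2})$. By (2), this is the claim. ∎

### B.2 Proofs of the lemmas

**Lemma B.1.** *If $\|u\|^2=d$, then $\langle u,\mathcal Q(u)\rangle^2\ge\|\mathcal Q(u)\|^2$. Consequently, $f\le d$.*

*Proof.* By (Q1), $(u_i^2-1)\big(\mathcal Q(u_i)^2-\mathcal Q(1)^2\big)\ge0$ for each $i$. Summing over $i$ and using $\sum_i(u_i^2-1)=0$ gives the first inequality in

$$
\sum_i\mathcal Q(u_i)^2\le\sum_iu_i^2\mathcal Q(u_i)^2\le\Big(\sum_iu_i\mathcal Q(u_i)\Big)^2 .
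$$

The second inequality holds because each $u_i\mathcal Q(u_i)$ is nonnegative. ∎

**Lemma B.2.** *There is an absolute constant $c>0$ with the following property. If $F:\mathbb R^d\to\mathbb R$ is measurable and $r\mapsto F(ry)$ is nondecreasing on $(0,\infty)$ for every $y$, then for every $m\in\mathbb R$,*

$$
\mathbb E\big[(F(Z)-m)^4\big]\ge c\cdot\mathbb E\big[(F(U)-m)^4\big].
$$

*Proof.* The probabilities $\mathbb P(\rho\ge1)$ and $\mathbb P(\rho\le1)$ are positive for every $d$. Both tend to $\frac12$ by the central limit theorem for $\sum_iZ_i^2$. Hence both are at least some absolute constant $c>0$.

Condition on $U$. If $F(U)\ge m$, then $|F(\rho U)-m|\ge|F(U)-m|$ whenever $\rho\ge1$. If $F(U)<m$, the same inequality holds whenever $\rho\le1$. Since $\rho$ is independent of $U$, in either case

$$\mathbb E\big[(F(Z)-m)^4\mid U\big]\ge c\,(F(U)-m)^4 .$$

Now take expectations. ∎

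## C The Sharper Remainder

This appendix is not needed for (1) or Theorem 2.2. We keep the notation of Appendix B and write $\varphi$ for the standard normal density.

### C.1 Proof of the theorem

**Theorem 2.3 (restated).** $\left|\mathit{vNMSE}-(1/\mu-1)\right|=O(1/d)$.

*Proof.* Theorem 2.2 covers $d\le3$, so assume $d\ge4$. We have

$$
\mu f-1-(\beta-2\alpha)=\frac{3\alpha^2+2\alpha^3-2\alpha\beta-\alpha^2\beta}{(1+\alpha)^2}.
$$

For $\varepsilon\le\frac12$, the right side has absolute value at most $26\varepsilon^2$. For $\varepsilon>\frac12$, the left side has absolute value at most $d+3\varepsilon\le16d\varepsilon^4+6\varepsilon^2$. By (4), it follows that

$$
\mu\,\mathbb E[f]=1+\mathbb E[\beta-2\alpha]+O(1/d).
$$

Let $g(t)=(t-\mathcal Q(t))^2$. Then $\frac1d\sum_ig(U_i)=1-2A(U)+B(U)$, and $\mathbb E[g(z)]=1-\mu$ by (Q2). Hence

$$
\mu\,\mathbb E[\beta-2\alpha]=\mathbb E[g(U_1)]-\mathbb E[g(z)].
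$$

By Lemma C.1 and (Q3), it suffices to check that $g(t)\le1+t^2$. By symmetry, take $t\ge0$. Integration by parts gives

$$
\int_t^\infty(s-t)^2\varphi(s)\,ds\le\int_t^\infty(s-t)\,s\,\varphi(s)\,ds=\int_t^\infty\varphi(s)\,ds ,
$$

so $\mathbb E[z\mid z\ge t]\le t+1$. The conditional mean of $z$ on an interval is nondecreasing in each endpoint. Thus $0\le\mathcal Q(t)\le t+1$, which gives $g(t)\le\max\{t^2,1\}$. ∎

### C.2 Proof of the lemma

The density comparison below is classical (see Diaconis & Freedman, 1987). We prove the case that we need.

**Lemma C.1.** *Let $d\ge4$ and $\delta=e^{9/(2d)}-1$. If $g$ is measurable and $0\le g(t)\le1+t^2$, then*
$$|\mathbb E[g(U_1)]-\mathbb E[g(z)]|\le2\delta=O(1/d).$$

*Proof.* The density of $U_1$ is

$$
p(t)=\frac{\Gamma(d/2)}{\sqrt{\pi d}\;\Gamma((d-1)/2)}\left(1-\frac{t^2}{d}\right)_+^{(d-3)/2}.
$$

Log-convexity of $\Gamma$ gives $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$, so the leading factor is at most $1/\sqrt{2\pi}$. Differentiating $\log(p/\varphi)$ with respect to $t^2$ shows that $p/\varphi$ is largest at $t^2=3$. Therefore,

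$$
\frac{p(t)}{\varphi(t)}\le\left(1-\frac3d\right)^{(d-3)/2}e^{3/2}\le1+\delta .
$$

So $w=(1+\delta)\varphi-p$ is nonnegative. Both densities have second moment $1$, which gives $\int(1+t^2)\,w(t)\,dt=2\delta$. It follows that

$$
\mathbb E[g(U_1)]-\mathbb E[g(z)]=\delta\,\mathbb E[g(z)]-\int g(t)\,w(t)\,dt
$$

is a difference of two numbers in $[0,2\delta]$. ∎

## D Heterogeneous Bit Budgets

*Proof of Corollary 3.1.* Write $\mathcal Q(y)=(\mathcal Q_1(y_1),\dots,\mathcal Q_d(y_d))$ and define $A$ and $B$ accordingly, with the $\mathcal Q_i$ independent of $Z$. Identity (2) is unchanged. The summands of $A(Z)$, and those of $B(Z)$, are still i.i.d. with mean $\mu\in(\frac15,1]$ and fourth moment at most $105$. Applying Lemma B.2 conditionally on the $\mathcal Q_i$, with $m=\mu$, and then averaging gives (4).

Only the worst-case bound needs adjustment. For each quantizer, the interval assigned to $1$ has its left endpoint in $[0,1]$ and its right endpoint in $[1,\infty]$. Hence

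$$
0.4<\mathbb E[z\mid0\le z\le1]\le\mathcal Q_i(1)\le\mathbb E[z\mid z\ge1]<1.6 .
$$

Put $v_i=\mathcal Q_i(U_i)/\mathcal Q_i(1)$. Then $U_iv_i\ge0$ and $(U_i^2-1)(v_i^2-1)\ge0$, so the proof of Lemma B.1 gives $\langle U,v\rangle\ge\|v\|$. Consequently,

$$
\|\mathcal Q(U)\|\le1.6\,\|v\|\le1.6\,\langle U,v\rangle\le4\,\langle U,\mathcal Q(U)\rangle ,
$$

and $f\le16d$.

The proofs in §B.1 and §C.1 now apply with $256d\varepsilon^4$ in place of $16d\varepsilon^4$. In §C.1, coordinate $i$ uses $g_i(t)=(t-\mathcal Q_i(t))^2$, and Lemma C.1 is applied conditionally on $\mathcal Q_i$. The proof in Appendix A applies conditionally on all the $\mathcal Q_i$. ∎
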